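# The Worst-Case Convergence Time of Dose-Affinity-Response Optimization under Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanay and Shamir infer transcription programs by repeatedly optimizing the dose-affinity-response function of one transcription factor while the others stay fixed. For a fixed number of activity levels each step takes polynomial time, and the process always reaches a local optimum. We study how many steps it can take under the mutual information score, evaluated exactly. With $u$ conditions and $v$ genes there are at most $(u^2v)^{\pi(u)}$ improving steps, where $\pi(u)$ is the number of primes up to $u$. We prove that this exponent is asymptotically right: when $u$ and $\ln v/\ln u$ tend to infinity, the worst case over data sets and starting models is $v^{(1+o(1))u/\ln u}$. Polynomially many genes already allow $e^{(1-o(1))u}$ steps. The lower bounds are unconditional. They use only two transcription factors, two activity levels and unweighted binary expression data. We also show that global optimization is NP-hard in this restricted setting, under both mutual information and consistency.

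## 1 Introduction

Mechanistic models of gene regulation have many parameters, and they are commonly fitted by improving one component at a time. In the model of Tanay and Shamir [7], each transcription factor (TF) has a monotone dose-affinity-response (DAR) function, which turns the dose of the TF and the affinity of a binding site into the activity of that site. A score measures how well these activities explain gene expression.

Tanay and Shamir showed that one DAR function with a fixed number of activity levels can be optimized in polynomial time. They also showed that joint optimization is NP-hard when the number of TFs is unbounded. They therefore proposed to reoptimize one TF at a time until the score stops rising, and they observed fast convergence on yeast data. Under the consistency score the process is provably fast, since the score is an integer between $0$ and $uv$. Mutual information is computed from the same small counts, so one might expect a polynomial bound for it too.

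Slow local search is well understood for weighted problems. Johnson et al. [3] began its systematic study, and Schäffer and Yannakakis [6] found instances of weighted Max-Cut on which every improving sequence from some start is exponentially long. Kaznatcheev et al. [4] obtained exponentially long improving sequences on a path of three-valued variables. Cohen et al. [1] made steepest ascent simulate a counter in bounded treewidth. Recently, Kaznatcheev and Volgering [5] made all ascents from a given start exponential, for Boolean constraints of pathwidth three. All of these constructions write exponentially large weights into the input, which is unavoidable for sums of integer-valued constraints [4, Proposition 5.2]. They do not apply directly to an expression matrix, which has no weights and whose score has polynomial range.

In this work we determine the worst-case number of steps under mutual information, up to a factor $1+o(1)$ in the exponent, when $u$ and $\ln v/\ln u$ are large. Every score is an integer combination of logarithms of primes up to $u$, and this gives an upper bound with exponent $\pi(u)$. Our main result is that two TFs can make use of almost all of these primes. We construct data and a starting model from which every sequence of single-TF improvements needs $v^{(1-o(1))\pi(u)}$ steps to reach a local optimum. No rule for choosing the improvements can therefore give a polynomial guarantee.

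The proof first finds many widely separated scales among short combinations of logarithms of primes. This extends the familiar pigeonhole argument for number balancing (cf. [2]). The scales then serve as the weights of a counter on a path, in the spirit of [1, 4]. The main new ingredient is an exact encoding of such weighted paths in binary expression data with two TFs. The encoding also shows that the polynomial algorithm of [7] cannot be extended from one TF to two unless P = NP.

## 2 A model for alternating optimization

### 2.1 DAR models and their scores

An instance has $u\ge2$ conditions, $v\ge1$ genes and a set of TFs. Each condition specifies a dose for every TF and a discrete expression level for every gene. A **site** joins a TF to a gene and has an affinity. There is at most one site per TF-gene pair. Doses and affinities are integers and may have ties, as in the hardness proof of [7].

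A **model** gives each TF a DAR function, which maps a dose and an affinity to an activity level and is non-decreasing in both arguments. We identify functions that agree on the doses and affinities present in the instance. With two activity levels, a DAR function assigns a dose threshold to each affinity, and the thresholds do not increase with affinity.

The activities of the sites of a gene divide the conditions into **cells**, one for each combination $\sigma$ of activities. Let $n_\sigma$ be the size of a cell, and let $n_{\sigma j}$ be the number of its conditions in which the gene has expression level $j$. The **consistency** score is the sum of $\max_j n_{\sigma j}$ over all genes and cells.

Put $L(k)=k\ln k$, with $L(0)=0$. The **loss** of a gene is
$$\sum_\sigma\Big(L(n_\sigma)-\sum_jL(n_{\sigma j})\Big),$$
which is $u$ times the empirical entropy of its expression given the activities. Let $\Phi$ be minus the total loss. The standard **mutual information** score equals $\Phi/u$ plus a constant independent of the model, so we work with $\Phi$.

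For binary expression, a cell with $a$ zeros and $b$ ones has loss $\psi(a,b)=L(a+b)-L(a)-L(b)$. This function is symmetric and non-decreasing in each argument, with $\psi(a,0)=0$ and $\psi(1,1)>1$. The loss of a binary gene lies in $[0,u)$.

### 2.2 The number of improving steps

**Definition 1** *A **run** is a sequence of models in which each step replaces one DAR function and strictly increases $\Phi$. It is **complete** if its last model admits no such step.*

Let $\nu_p(k)$ be the exponent of the prime $p$ in $k$. Then
$$L(k)=\sum_{p\mid k}\frac{k\,\nu_p(k)}{p}\,L(p).\tag{1}$$
The coefficients are non-negative integers whose sum is at most $(k/2)\log_2k$. By unique factorization, the numbers $L(p)$ are linearly independent over the rationals.

**Proposition 1** *For any numbers of TFs, activity levels and expression levels, $\Phi$ takes at most $(u^2v)^{\pi(u)}$ values on a given instance. A process that never decreases $\Phi$ therefore makes fewer than $(u^2v)^{\pi(u)}$ improving steps.*

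**Proof:** For each gene, the numbers $n_\sigma$ sum to $u$, and so do the numbers $n_{\sigma j}$. By (1), $\Phi$ is an integer combination of the $L(p)$ with $p\le u$, and each coefficient has absolute value at most $(vu/2)\log_2u$. Each coefficient thus has at most $vu\log_2u+1\le u^2v$ possible values. ■

Our main result is that this count is nearly attained by actual runs.

**Proposition 2** *There is an integer constant $c$ such that the following holds for all sufficiently large $u$ and all $v\ge u^c$. Some instance with two TFs, two activity levels, binary expression, $u$ conditions and at most $v$ genes has a starting model from which every complete run takes at least*
$$\left(v/u^c\right)^{\left(1-c/\sqrt{\ln u}\right)\pi(u)}$$
*steps. From this start, the heuristic of [7] with exact score comparisons takes at least as many steps.*

By the prime number theorem, the two propositions give a worst case of $v^{(1+o(1))u/\ln u}$ when $u$ and $\ln v/\ln u$ tend to infinity. For $v=u^{c+1}$, the worst case lies between $e^{(1-o(1))u}$ and $e^{O(u)}$. We prepare the proof in Sections 3 and 4 and complete it in Section 5.1.

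## 3 A slow counter

### 3.1 Finding many scales

Our counter needs weights of many different magnitudes. We get them by counting alone, without any estimate on how combinations of logarithms are distributed.

**Lemma 1** *Let $R\ge2$ and $n\ge1$ be integers, and let $X$ be a finite set of more than $R^{n-1}$ reals. There are positive numbers $\varepsilon_1,\dots,\varepsilon_n$, each a difference of two elements of $X$, such that $\varepsilon_{t+1}\ge R\varepsilon_t$ for $t<n$.*

**Proof:** Let $\varepsilon_1$ be the smallest positive difference. Let $\varepsilon_{t+1}$ be the smallest difference that is at least $R\varepsilon_t$. If there is none, set $\varepsilon_{t+1}=\infty$ and stop.

We claim that a subset of $X$ of diameter less than $\varepsilon_t$ has at most $R^{t-1}$ elements. This is clear for $t=1$. The diameter of a subset is itself a difference, so if it is less than $\varepsilon_{t+1}$, it is less than $R\varepsilon_t$. The subset is then covered by $R$ half-open intervals of length $\varepsilon_t$, and the claim follows by induction.

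If $\varepsilon_t=\infty$ for some $t\le n$, the claim gives $|X|\le R^{n-1}$, a contradiction. ■

### 3.2 Counting by alternating moves

Fix $R\ge3$ and weights as in Lemma 1. Put $b=R-1$ and $m=R^2$. A **state** is a vector $z\in\{0,\dots,m-1\}^n$. With $z_{n+1}=0$, its **digits** are
$$s_t=(z_t-bz_{t+1})\bmod m\qquad(1\le t\le n).$$
Define
$$F(z)=\sum_{t=1}^nF_t(z_t,z_{t+1}),\qquad F_t=\begin{cases}s_t\varepsilon_t&\text{if }s_t\le b,\\-R\varepsilon_n&\text{otherwise.}\end{cases}\tag{2}$$
A **move** changes any set of odd-indexed variables, or any set of even-indexed variables. The idea is that raising $z_1$ increments a base-$b$ counter, while raising any other variable performs a carry.

**Lemma 2** *Every sequence of $F$-increasing moves from $z=0$ to a state with no increasing move has length at least $b^{n-1}$. At every state of the sequence, the best assignment to the variables of either parity, given the others, is unique.*

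**Proof:** Call a state valid if all its digits are at most $b$. Since $b\varepsilon_t\le\varepsilon_{t+1}-\varepsilon_t$ for $t<n$, we have $\sum_tb\varepsilon_t<R\varepsilon_n$. An invalid state therefore has $F<0=F(0)$, so the sequence stays valid.

Consider a move between valid states that changes $z_t$. It leaves $z_{t-1}$ and $z_{t+1}$ fixed. Hence $s_t$ changes by an integer $k$ with $0<|k|\le b$, and $z_t$ changes by $k$ modulo $m$. If $t\ge2$, then $s_{t-1}$ changes by some $k'\equiv-bk\pmod m$. As $|k'+bk|\le b+b^2<m$, we get $k'=-bk$. Thus only a change of $z_1$ affects the count $\sum_ts_tb^{t-1}$, and one move raises the count by at most $b$.

Put $\varepsilon_0=0$. The change of $z_t$ contributes $k(\varepsilon_t-b\varepsilon_{t-1})\ne0$ to $F$. Variables of one parity occur in disjoint terms of (2), and a best assignment to them gives a valid state. This proves uniqueness.

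Finally, suppose that a valid state has a digit below $b$, and let $t$ be the first such index. Adding one to $z_t$ modulo $m$ raises $s_t$ by one and, if $t\ge2$, lowers $s_{t-1}$ from $b$ to $0$. The gain is $\varepsilon_t-b\varepsilon_{t-1}>0$. So all digits of the last state equal $b$, and the count has risen from $0$ to at least $b^n$. ■

## 4 Encoding weights in expression data

We now express functions such as (2) through $\Phi$, exactly up to an additive constant. Large primes enter the score only through a large cell, but the term $L(n_\sigma)$ of that cell is an unwanted side effect. We arrange for this cell size to have only small prime factors, and we cancel those primes using two smaller cells of equal size.

Throughout, $u$ is sufficiently large and all implied constants are absolute. Put
$$M=\lceil u/\sqrt{\ln u}\,\rceil,\qquad n=\lfloor M/10\rfloor,$$
and let $K$ be the largest even integer not exceeding $u-4M$. Let $\Gamma$ be the set of integer combinations of the $L(p)$ with $p\le K$ prime. For $w\in\Gamma$, let $\|w\|$ be the sum of the absolute values of its coefficients. The domain size $m\ge2$ is arbitrary in this section.

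### 4.1 Doses and affinities

Let $T_t$ denote the first TF when $t$ is odd and the second when $t$ is even. Doses range from $0$ to $\omega=2n+3$. We shall choose integers $\alpha_1,\dots,\alpha_{n+1}\ge2$. With $\alpha_0=0$, put
$$\gamma_t=\alpha_t+2\alpha_{t-1},\qquad G_t=u-3M-1-\sum_{s=1}^t\gamma_s.$$
The conditions are as follows.

- For each $t=1,\dots,n+1$ there is a batch of conditions. It has $\alpha_t$ **bottom** conditions, in which the TF other than $T_t$ has dose $0$, and $\gamma_t$ **top** conditions, in which that TF has dose $\omega$. One bottom condition $P_t$ and one top condition $Q_t$ have $T_t$-dose $2t$. The rest of the batch has $T_t$-dose $2t-1$.
- There are $M+1$ conditions with both doses $0$.
- For each TF $T$ there are $M-\sum_{t:\,T_t=T}\alpha_t$ conditions in which $T$ has dose $\omega$ and the other TF has dose $0$.
- There are $G_{n+1}$ conditions with both doses $\omega$.

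These numbers sum to $u$.

Call a positive integer $G$ bad if one of $G,G+1,G+2$ has a prime factor greater than $M$. The number of bad integers up to $u-2$ is at most
$$3\sum_{k\le u/M}\pi(u/k)=O\!\left(\frac{u\ln\ln u}{\ln u}\right)=o(M).$$
For $t=1,2,\dots$ in turn, choose the least $\alpha_t\ge2$ for which $G_t$ is not bad. The rejected values of $G_t$ lie strictly between the accepted value and $G_{t-1}$, so no integer is rejected twice. Consequently
$$\sum_t\alpha_t\le2(n+1)+o(M)\le M/4,\qquad\sum_t\gamma_t\le3M/4,\qquad G_t\ge K.$$
In particular, every class of conditions listed above is non-empty.

Affinities are labeled by pairs $(t,i)$ with $1\le t\le n$ and $0\le i<m$, together with $(n+1,0)$. The affinity $(t,i)$ belongs to $T_t$. Numerical affinities decrease in the lexicographic order of their labels.

**Definition 2** *For a state $z$, let $x_{t,i}$ be $1$ if $z_t\ge i$ and $0$ otherwise. A model **encodes** $z$ if sites of affinity $(t,i)$ are active according to the rule "dose $\ge2t$" when $x_{t,i}=1$, and according to the rule "dose $>2t$" when $x_{t,i}=0$.*

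These rules define monotone DAR functions for every $z$. Conversely, suppose that each $(t,0)$ follows the first rule and each other affinity follows one of its two rules. Monotonicity then makes $x_{t,i}$ non-increasing in $i$, so the model encodes a unique state.

### 4.2 Test genes

Consider an encoding model and a gene with two sites, of affinities $(t,i)$ and $(t',j)$, where $t$ and $t'$ have opposite parity. Write $x=x_{t,i}$ and $y=x_{t',j}$. Only four conditions change cells as the state varies. They are $P_t,Q_t,P_{t'},Q_{t'}$, which lie in the cells $(x,0),(x,1),(0,y),(1,y)$, respectively. The numbers of these movable conditions in the four cells are
$$k_{00}=2-x-y,\quad k_{10}=1+x-y,\quad k_{01}=1-x+y,\quad k_{11}=x+y.$$
Let $N_\sigma$ be the number of other, fixed, conditions in cell $\sigma$.

A **test gene** has expression $0$ on the four movable conditions and on $r_\sigma$ fixed conditions of each cell $\sigma$. It has expression $1$ elsewhere. Up to a constant, it contributes
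$$\sum_\sigma\big(L(r_\sigma+k_\sigma)-L(N_\sigma+k_\sigma)\big)\tag{3}$$
to $\Phi$. Unless we specify $r_\sigma$, we take $r_\sigma=N_\sigma$, so that its term vanishes.

When $t'=t+1$, the choice of the batches gives
$$N_{00}=N_{10}=N:=M-1+\sum_{s\le t+1}\alpha_s,\qquad N_{11}=G:=G_{t+1}.\tag{4}$$
To see this, note that the fixed part of cell $00$ consists of the $M+1$ conditions with zero doses and the bottom conditions of batches $1,\dots,t+1$, except $P_t$ and $P_{t+1}$. The fixed part of cell $11$ consists of the conditions with both doses $\omega$ and the top conditions of the later batches. For cell $10$, with congruences taken modulo $2$,
$$N_{10}=\Big(M-\sum_{s\le t,\ s\equiv t}\alpha_s\Big)+\Big(\sum_{s\le t+1,\ s\not\equiv t}\gamma_s\Big)-1.$$
Substituting $\gamma_s=\alpha_s+2\alpha_{s-1}$ gives (4).

We have $M\le N\le K-2$ and $G\ge K$. By (1) and the choice of the $\alpha_t$, each of $L(G),L(G+1),L(G+2)$ is an integer combination of the $L(p)$ with $p\le M$, of norm at most $u^2$.

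### 4.3 Generating all weights

Define the differences $D(r)=L(r+1)-L(r)$ and $E(r)=D(r+1)-D(r)$. Then $D(0)=0$ and $D(1)=E(0)=L(2)$. Genes can be added but not subtracted, so we need a way to produce negative weights.

**Lemma 3** *For every prime $p\le K$, each of $L(p)$ and $-L(p)$ is a sum of at most $p^4$ terms from the list $-L(2),D(1),\dots,D(K-1)$, with repetitions allowed.*

**Proof:** We have $L(p)=D(1)+\dots+D(p-1)$. For $-L(p)$ we use induction, the case $p=2$ being given. An odd prime $p\le K$ satisfies $p\le K-1$, and by (1),
$$-L(p)=D(p)+\sum_{q\mid p+1}\frac{(p+1)\nu_q(p+1)}{q}\,\big(-L(q)\big).$$
Since $p+1$ is even, all the primes $q$ here are smaller than $p$. The number of terms is at most
$$1+(p+1)\sum_q\nu_q(p+1)q^3\le1+(p+1)\Big(8+\big(\tfrac{p+1}{2}\big)^3\Big)\le p^4.\qquad■$$

**Definition 3** *A function $f$ of the state has **cost** at most $q$ if some collection of at most $q$ test genes contributes $f(z)$ plus a constant to $\Phi$ on the model encoding $z$, for all $z$. A function is **cheap** if its cost is $u^{O(1)}$.*

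**Lemma 4** *Let $w\in\Gamma$ and $1\le i,j<m$. The functions $w\,x_{t,i}$ (for $t\le n$) and $2w\,x_{t,i}x_{t+1,j}$ (for $t<n$) have cost at most $u^{O(1)}\|w\|$.*

**Proof:** Costs are subadditive, so it suffices to treat $w=\pm L(p)$ for primes $p\le K$.

For the linear terms, use test genes with affinities $(t,i)$ and $(t+1,0)$, so that $y=1$. By (3) and (4), the choice $r_{00}=r$, $r_{10}=r'$ gives $(D(r')-D(r))x$, for any $r,r'\le N$. Taking one of $r,r'$ to be zero and summing, we find that $\pm L(p)x$ is cheap for $p\le M$. Hence $D(G+1)x$ is cheap.

For $1\le r<K$, the choice $r_{11}=r-1$ gives $(D(r)-D(G+1))x$. So $D(r)x$ is cheap, as is $-L(2)x$. Lemma 3 now shows that $\pm L(p)x$ is cheap for all primes $p\le K$.

For the products, use affinities $(t,i)$ and $(t+1,j)$. Write (3) as a multilinear polynomial in $x$ and $y$. The coefficient of $xy$ is
$$\begin{aligned}&E(r)-E(r')&&\text{for the choice }r_{00}=r,\ r_{10}=r'\quad(r,r'\le N),\\&E(r)-E(G)&&\text{for the choice }r_{11}=r\quad(r\le K-2).\end{aligned}$$
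In both cases, every argument of $L$ in a non-vanishing term of (3) is either at most $K$ or one of $G,G+1,G+2$. The coefficients of $x$ and $y$ therefore lie in $\Gamma$ and have norm $O(u^2)$. We cancel them cheaply by the first part of the proof, leaving a pure multiple of $xy$.

The first choice makes $\pm(E(r)-L(2))xy$ cheap for $r\le N$. Since $L(k)=\sum_{0\le r<s<k}E(r)$, the functions
$$\pm\Big(L(k)-\tbinom k2L(2)\Big)xy\qquad(k\le M)$$
are cheap. Taking $k=4$ and using $L(4)=4L(2)$ shows that $\pm2L(2)xy$ is cheap. It follows that $\pm2L(k)xy$ is cheap for every $k\le M$, and hence so is $2E(G)xy$.

The second choice now makes $2E(r)xy$ cheap for $r\le K-2$. By summation, $2D(r)xy$ is cheap for $r<K$. Lemma 3, with all terms doubled, completes the proof. ■

### 4.4 Enforcing the encoding

So far we have considered only encoding models. We exclude the others by adding guard genes. The guards must score all encodings exactly alike, and their number must be linear in the number of test genes.

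**Lemma 5** *Given $q\ge1$ test genes, one can add $u^{O(1)}mq$ binary genes whose total loss is the same on all encoding models, so that every encoding model has larger $\Phi$ than every other model.*

**Proof:** Let $t\le n$, and let $S$ be the set of conditions with $T_{t+1}$-dose below $2t+2$. By (4), $S$ consists of $P_t$, of $N$ conditions with $T_t$-dose below $2t$, and of $N$ conditions with $T_t$-dose above $2t$.

For each $1\le i<m$, form a pair of genes with affinities $(t,i)$ and $(t+1,0)$. The first has expression $1$ exactly on the members of $S$ with $T_t$-dose at least $2t$. The second has expression $1$ exactly on the members of $S$ with $T_t$-dose above $2t$.

Suppose that $(t+1,0)$ follows its prescribed rule. Then cells outside $S$ have no loss. Under either permitted rule for $(t,i)$, the pair has total loss $\psi(N,1)$.

Both doses of $T_t$ adjacent to $2t$ occur in conditions with $T_{t+1}$-dose $0$, and these conditions belong to $S$. So any other rule moves $k\ge1$ members of $S\setminus\{P_t\}$ across the threshold. The total loss of the pair is then
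$$\psi(N+1,k)+\psi(N,k+1)>1+\psi(N,1).$$
We add $W_1=qu$ copies of every pair.

Next, for each $t\le n+1$, form a gene with a single site of affinity $(t,0)$ and with expression $1$ exactly when the $T_t$-dose is at least $2t$. Its loss is zero under the prescribed rule. Under any other rule some cell contains both expression values, so the loss exceeds $1$. We add $W_2=u(q+2nmW_1)$ copies of each such gene.

The total guard loss is the same for all encodings. If some $(t,0)$ violates its rule, the loss exceeds $W_2$, which is more than the entire loss of any encoding model. If every $(t,0)$ is correct but another affinity violates its rules, the guard loss exceeds that of an encoding by more than $W_1$. The test genes cannot make up for this, since their total loss lies in $[0,qu)$. ■

## 5 Lower bounds for two transcription factors

### 5.1 The length of a complete run

**Proof of Proposition 2:** Take $M,n,K$ as in Section 4, and put $\rho=\pi(K)$. The estimate $\pi(x)=(1+O(1/\ln x))\,x/\ln x$ gives
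$$\rho=\big(1-O(1/\sqrt{\ln u})\big)\pi(u),\qquad n/\rho=\Theta(\sqrt{\ln u}).\tag{5}$$
For an integer $R\ge3$, to be chosen below, put $H=\lceil R^{n/\rho}\rceil$ and
$$X=\Big\{\sum_{p\le K}a_pL(p):\ a_p\in\{0,\dots,H-1\}\Big\}.$$
By linear independence, $|X|=H^\rho\ge R^n$. Lemma 1 supplies weights $\varepsilon_1,\dots,\varepsilon_n\in\Gamma$ of norm at most $uH$. Define $F$ by (2), with $b=R-1$ and $m=R^2$.

Telescoping in both arguments writes $F_t(z_t,z_{t+1})$ as a constant plus fewer than $m^2$ multiples of the monomials $x_{t,i}$, $x_{t+1,j}$ and $x_{t,i}x_{t+1,j}$, with $i,j\ge1$. For $t=n$ only the first kind occurs. Each coefficient is a signed sum of at most four values of $F_t$, so it lies in $\Gamma$ and has norm at most $4RuH$. By Lemma 4, $2F$ has cost at most $u^{O(1)}R^5H$. After we add the guards of Lemma 5, the number of genes is at most
$$u^CR^{\,C+n/\rho}$$
for an absolute constant $C$.

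Start at the model encoding $z=0$. By Lemma 5, a run never leaves the encoding models, and on these models $\Phi$ equals $2F$ plus a constant. Among encoding models, replacing one DAR function is exactly a move in the sense of Section 3.2. By Lemma 2, every complete run has at least $b^{n-1}$ steps. The same lemma shows that each single-TF optimum along the way is unique. The heuristic of [7] therefore makes no neutral changes, and its improving steps form a complete run.

It remains to choose $R$. For $v\ge u^{C+1}$, put
$$\lambda=\frac{\ln(v/u^C)}{C+n/\rho},\qquad R=\lfloor e^\lambda\rfloor.$$
The instance then has at most $v$ genes. By (5), $\lambda=\Omega(\sqrt{\ln u})$, so for large $u$ we have $R\ge3$ and $\ln b\ge\lambda-1$. Using (5) again,
$$\ln b^{\,n-1}\ge\Big(1-\frac1\lambda\Big)\frac{n-1}{n+C\rho}\,\rho\,\ln\frac{v}{u^C}=\big(1-O(1/\sqrt{\ln u})\big)\,\pi(u)\ln\frac{v}{u^C}.$$
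The proposition follows for a sufficiently large integer $c\ge C+1$. ■

### 5.2 Global optimization

The hardness proof of [7] uses an unbounded number of TFs and three regulators per gene. We show that two TFs in total are enough.

**Proposition 3** *Finding an optimal model is NP-hard with two TFs, two activity levels and binary expression, under the mutual information score and under the consistency score.*

**Proof:** We reduce from maximum independent set. Given a graph on $\{1,\dots,h\}$, consider the following function of Boolean variables:
$$A\sum_ix_i-\sum_iB_i\,x_iy_i-\sum_{\text{edges }ij,\ i<j}B_{ij}\,x_i(1-y_j),\tag{6}$$
where $A>0$ and all $B_i,B_{ij}>A$. If a penalty term is non-zero, resetting its $x_i$ to $0$ increases (6). So at a maximum all penalties vanish, and $\{i:x_i=1\}$ is independent. Conversely, every independent set avoids the penalties when $y_i=1-x_i$. A maximizer of (6) therefore gives a maximum independent set. We realize (6) with $x_i=z_{2i-1}$ and $y_i=z_{2i}$.

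For mutual information, use Section 4 with $m=2$ and with $u$ polynomial in $h$, large enough that $n\ge2h$. Lemma 4 provides the first two sums, with $A=L(2)$ and $B_i=2L(2)$.

For an edge $ij$, take two copies of the test gene with affinities $(2i-1,1)$ and $(2j,1)$ and with $r_{00}=0$. Here $1\le N_{00}\le K-2$, so all coefficients of (3) lie in $\Gamma$ and have norm $O(u^2)$. Since $E$ is decreasing, the total coefficient of $x_iy_j$ is
$$B_{ij}:=2\big(E(0)-E(N_{00})\big)\ge2\big(E(0)-E(1)\big)=2\ln\tfrac{64}{27}>L(2).$$
We correct the linear terms by Lemma 4 and add the guards of Lemma 5. These constructions are explicit and take polynomial time, since Lemma 1 is not used.

For consistency, a simpler layout suffices. For $t=1,\dots,2h$, take two conditions in which $T_t$ has dose $t$ and the other TF has dose $0$. Add four conditions for each of the dose pairs $(0,0)$, $(2h+1,0)$ and $(0,2h+1)$. Give each index $t$ one affinity of $T_t$, decreasing in $t$. Let $z_t=1$ stand for the rule "dose $\ge t$" and $z_t=0$ for the rule "dose $>t$". Every Boolean vector $z$ gives a monotone model. Maximizing consistency means minimizing errors, where the errors of a cell are counted by its minority expression value.

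The two single-site genes whose expression follows these two rules make $2(1-z_t)$ and $2z_t$ errors, respectively. Together they make two errors under either rule, and at least six under any other rule.

Now take odd $s$ and even $t$. The set $U$ of conditions with $T_s$-dose at least $s$ is disjoint from the set $U'$ of conditions with $T_t$-dose at least $t$. An even number $2a\ge4$ of conditions lie in neither set. We use two kinds of gene with the affinities of $s$ and $t$.

- Give $U$ expression $0$, give $U'$ expression $1$, and split the rest evenly. This gene makes $a+2(1-z_s)(1-z_t)$ errors.
- Give $U\cup U'$ expression $0$, and give the rest $a-1$ zeros and $a+1$ ones. This gene makes $a+1-2z_sz_t$ errors.

Combining these genes gives $\pm2z_s$, $\pm2z_t$ and $\pm2z_sz_t$, up to constants. So a polynomial number $q$ of genes realizes (6) with $A=2$ and all $B_i=B_{ij}=4$. Adding $qu$ copies of each pair of single-site genes forces every optimal model to use the permitted rules, and changes the scores of all such models equally. ■

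### 5.3 Characteristics of the examples

Proposition 2 concerns exact convergence from a worst-case start. Exact score comparisons take polynomial time, because $e^\Phi$ is a ratio of integers with $O(uv\log u)$ bits. An implementation on binary data that accepts only mutual information gains of at least $\tau$ stops within $v\ln2/\tau$ steps, but it gives up the guarantee of a local optimum. The result is asymptotic and does not conflict with the fast convergence reported in [7] on 23 conditions.

The instances of Proposition 2 can have size polynomial in $u$, but Lemma 1 finds their weights by exhaustive search. We do not know whether such instances can be generated in polynomial time. We also leave open whether a method other than local improvement can always find a locally optimal model for two TFs in polynomial time.

## References

[1] D. A. Cohen, M. C. Cooper, A. Kaznatcheev, and M. Wallace. Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters*, 48(3):217–224, 2020.

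[2] R. Hoberg, H. Ramadas, T. Rothvoss, and X. Yang. Number balancing is as hard as Minkowski's theorem and shortest vector. In *Proceedings of Integer Programming and Combinatorial Optimization (IPCO 2017)*, 2017.

[3] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1):79–100, 1988.

[4] A. Kaznatcheev, D. A. Cohen, and P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69:1077–1102, 2020. arXiv:1907.01218.

[5] A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[6] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.

[7] A. Tanay and R. Shamir. Multi-level modeling and inference of transcription regulation. *Journal of Computational Biology*, 11(2–3):357–375, 2004.
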